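\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cL}{\mathcal L}
\newcommand{\uQ}{\underline Q}

\begin{document}

\title{Divergence and Unconditional Convergence of Inverse Reinforcement Learning for Expert-Learner Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study inverse reinforcement learning (IRL) for a learner that seeks a zero-sum game cost explaining an expert's feedback gain. The single-loop algorithm of Xue, Lian, Fan, Chai and Lewis was stated to converge whenever its initial state weight lies below a true one. We show that this holds at all admissible attenuation levels only when the expert's closed-loop matrix is a multiple of the identity. Every run either ends in finitely many steps, converges at the exact rate $1/i$, or diverges doubly exponentially. Next, we replace the policy correction step and obtain, under the original hypothesis, monotone and quadratic convergence. We then remove the hypothesis. From any initial state weight, and with the input weight and attenuation level unknown, a restarted version returns positive definite weights that reproduce the expert's gain exactly. Its iteration count is polynomial in the number of inputs and polylogarithmic in the state dimension and the conditioning. Finally, we give an off-policy implementation and an example in closed form.
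\end{abstract}

\section{Introduction}

A controller that has to reject a hostile disturbance is commonly designed as the minimizing player of a zero-sum game. When the cost is given, policy iteration (PI) \cite{Kleinman} and its off-policy reinforcement learning versions \cite{JJ} are standard tools for such linear quadratic designs. In imitation problems the cost is not given. A learner observes an expert and has to find weights under which the expert's behavior is optimal.

Inverse optimal control (IOC) treats this question for a known model \cite{Kalman,JK,FN}. The consistent weights are described by a linear matrix inequality \cite[Sec.~10.6]{Boyd}. Inverse differential games are characterized in \cite{HZZ}, and a recent data-driven semidefinite program for discrete-time systems is given in \cite{ND}. For a plant of order $n$, the standard interior-point bound for such programs is of order $\sqrt n$ Newton steps times a logarithm \cite{NN}, and the programs have of order $n^2$ unknowns.

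Inverse reinforcement learning (IRL) instead alternates policy evaluation with an update of the weights. For zero-sum games, Xue, Lian, Fan, Chai and Lewis \cite{Xue} proposed an iteration that solves one Lyapunov equation per step. Their main result \cite[Theorem~2]{Xue} states that it converges when $0<Q^0\le\hat Q$, where $Q^0$ is the initial state weight and $\hat Q$ explains the expert for the chosen input weight $R$ and attenuation level $\gamma$. No rate is given, and the hypothesis refers to the unknown answer. The same statement is made for stochastic systems in \cite[Theorem~3.2]{SJ}, and the same weight update is used for jump diffusions in \cite{Du}. Other iterative methods for zero-sum games appear in \cite{MC,Asl}. The gradient-based method of \cite{Asl} also estimates the input penalties.

This paper determines when the statement of \cite{Xue} is true and then obtains its conclusion without its hypothesis. Theorems~\ref{th:rate} and~\ref{th:fail} give the exact rate of the iteration of \cite{Xue} and show that the statement fails for every expert whose closed-loop matrix is not a multiple of the identity. For a class of experts in every even dimension, it fails from every $Q^0<\hat Q$ and for every choice of step sizes. A stronger convergence theorem therefore needs a different iteration. Theorem~\ref{th:fixed} provides one that converges quadratically under the hypothesis of \cite{Xue}. Theorem~\ref{th:main} shows that, with restarts, it finds an exact solution from any $Q^0$ and without a suitable pair $(R,\gamma)$ being supplied. The number of iterations depends on $n$ only through logarithms, in contrast with the interior-point bound, and the iterations solve Lyapunov equations of order less than $n$.

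The construction uses several classical ideas: the parametrization of value matrices in \cite{JK}, extremal solutions of dissipation inequalities \cite{Willems}, Kleinman's iteration \cite{Kleinman}, and cutting planes in the few free parameters of a Kalman--Yakubovich--Popov inequality \cite{KMJ}. All results are for exact arithmetic and noise-free data.

\noindent\textbf{Notations}. $\|\cdot\|$ is the Euclidean or spectral norm, $X^\dagger$ the conjugate transpose, $B^+$ the pseudoinverse, and $\|w\|_\Gamma^2=w^\dagger\Gamma w$. For Hurwitz $F$, the matrix $\cL_F(X)=\int_0^\infty e^{F^Tt}Xe^{Ft}dt$ is the solution $Y$ of $F^TY+YF=-X$. The map $\cL_F$ preserves the semidefinite order. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

\section{IRL Problem Formulation}

We use the setting of \cite{Xue}, in which an expert and a learner share the same dynamics.

\subsection{Target optimal control}

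The expert is
\begin{align}
\dot x_T=Ax_T+Bu_T+Dd_T,\qquad u_T=-K_Tx_T, \label{plant}
\end{align}
with $x_T\in\mathbb R^n$, $u_T\in\mathbb R^m$, $d_T\in\mathbb R^z$ and $(A,B)$ controllable. To weights $Q>0$, $R>0$, $\gamma>0$ belong the cost
\begin{align}
V(x_0,u,d)=\int_0^\infty(x^TQx+u^TRu-\gamma^2d^Td)\,dt \label{cost}
\end{align}
and the game algebraic Riccati equation (GARE)
\begin{align}
A^TP+PA+Q-PBR^{-1}B^TP+\gamma^{-2}PDD^TP=0. \label{gare}
\end{align}

\begin{assumption}\label{as1}
$K_T=R_T^{-1}B^TP_T$, where $P_T>0$ satisfies \eqref{gare} for some unknown weights $Q_T>0$, $R_T>0$, $\gamma_T>0$.
\end{assumption}

\subsection{Learner dynamics and IRL control problem}

The learner obeys $\dot x=Ax+Bu+Dd$ and looks for weights that produce the gain $K_T$.

\begin{definition}\label{def}
A \emph{solution} is a tuple $(Q,R,\gamma,P)$ with $Q>0$, $R>0$, $\gamma>0$ and $P=P^T$ that satisfies \eqref{gare} and $R^{-1}B^TP=K_T$. A pair $(R,\gamma)$ is \emph{compatible} if it occurs in a solution.
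\end{definition}

Put $A_T=A-BK_T$. Every solution satisfies
\begin{align}
A_T^TP+PA_T=-Q-K_T^TRK_T-\gamma^{-2}PDD^TP. \label{lyap}
\end{align}
Applied to the expert, \eqref{lyap} shows that $A_T$ is Hurwitz. It then gives $P>0$ for every solution. Equations \eqref{gare} and \eqref{lyap} are the conditions that \cite[Theorem~2]{Xue} asserts for the limit of its iteration.

\section{Model-Based IRL Framework}

This section states the three algorithms analyzed below. They use $A,B,D,K_T$, which Section~\ref{sec:data} replaces by data.

\subsection{The iteration of Xue et al.}

\begin{algorithm}[H]
\caption{The IRL iteration of \cite{Xue}.}\label{al1}
\begin{enumerate}[\bf Step 1:]
\item Choose $R>0$, $\gamma>0$, $Q^0>0$. Put $L^0=0$ and $i=0$.
\item Compute $P^i=\cL_{A_T}(G^i+K_T^TRK_T)$, where $G^i=Q^i+\gamma^2(L^i)^TL^i$.
\item Compute
\begin{align}
K^{i+1}&=R^{-1}B^TP^i,\qquad L^{i+1}=\gamma^{-2}D^TP^i,\label{KL}\\
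Q^{i+1}&=-A^TP^i-P^iA+(K^{i+1})^TRK^{i+1}-\gamma^2(L^{i+1})^TL^{i+1}.\label{Qup}
\end{align}
\item Increase $i$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

Let $\tilde B=BR^{-1/2}$ and $e_i=R^{1/2}(K_T-K^{i+1})$. Substituting $A=A_T+BK_T$ and Step 2 into \eqref{Qup} gives
\begin{align}
G^{i+1}=G^i+e_i^Te_i,\qquad e_{i+1}=e_i-\tilde B^T\cL_{A_T}(e_i^Te_i). \label{rec}
\end{align}
Since $G^0=Q^0$, the sequences $G^i,P^i,K^i$ do not depend on $\gamma$ once $K_T$ is given.

\subsection{Expert-learner zero-sum game solution}

The condition $B^TP=RK_T$ is linear, so we impose it from the start, as in \cite{JK}. By Assumption~\ref{as1}, $\ker K_T$ is the $P_T$-orthogonal complement of $\operatorname{im}B$. Let the columns of $N$ and $N_B$ be orthonormal bases of $\ker K_T$ and $\operatorname{im}B$. Write $x=Ny+N_Bv$, and define $M$ by $y=Mx$.

Let $\mathcal R$ be the linear space of symmetric $R$ for which $B^TP=RK_T$ has a symmetric solution. Such a solution has $N_B^TPN=0$ and $PN_B=K_T^TRB^+N_B$, while $N^TPN$ is free. For $R\in\mathcal R$ the symmetric solutions are therefore
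\begin{align}
P=P_R+M^TYM,\qquad P_R=[\,0\ \ K_T^TRB^+N_B\,][\,N\ \ N_B\,]^{-1}, \label{param}
\end{align}
where $Y=N^TPN$ is an arbitrary symmetric matrix.

We write $g$ for $\gamma^2$ and $\theta=(R,g)\in\mathcal R\times\mathbb R$, with the Frobenius norm. Fix a matrix $\uQ>0$, called the floor. With $w=(v,d)$ and $P$ as in \eqref{param}, define
\begin{align}
H_Y(y,w)=x^T(K_T^TRK_T-\uQ)x+g\|d\|^2-2x^TP(Ax+Dd). \label{H}
\end{align}
This form is affine in $(\theta,Y)$. We write $H_{\theta,Y}$ when $\theta$ varies. If $R>0$, $g>0$, and $Q(P)$ denotes the matrix $Q$ determined by \eqref{gare}, then
\begin{align}
H_Y(y,w)=x^T(Q(P)-\uQ)x+g\|d-g^{-1}D^TPx\|^2. \label{HQ}
\end{align}
Thus $H_Y\ge0$ if and only if $Q(P)\ge\uQ$. Since $K_TN=0$ and $P_RN=0$, we also have
\begin{align}
H_Y(y,w)=-y^TN^T\uQ Ny+2w^TSy+w^T\Gamma w-2y^TY(\bar Ay+\bar Bw), \label{Hred}
\end{align}
where $\bar A=MAN$ and $\bar B=[MAN_B\ \ MD]$. The matrices $S$ and $\Gamma=\Gamma^T$ are defined by this identity. They are affine in $\theta$ and independent of $Y$. The $d$-block of $\Gamma$ is $gI$, so $\Gamma>0$ implies $g>0$.

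The matrices $\bar A,\bar B$ do not depend on $\theta$, and $\bar A$ is Hurwitz. Indeed, for the expert's solution and $Y_T=N^TP_TN>0$, comparing \eqref{HQ} with \eqref{Hred} at $w=0$ gives $\bar A^TY_T+Y_T\bar A\le-N^TQ_TN<0$.

Let $H_Y^J$ be the symmetric matrix of the form $y\mapsto H_Y(y,Jy)$. For $F=\bar A+\bar BJ$, equation \eqref{Hred} gives
\begin{align}
F^T(Y-Y')+(Y-Y')F=H_{Y'}^J-H_Y^J. \label{comp}
\end{align}

\subsection{Learning rules for the cost function weights}

For fixed $\theta$, we apply Kleinman's iteration to \eqref{Hred}. The gains and the state weight are still computed from \eqref{KL} and \eqref{Qup}.

\begin{algorithm}[H]
\caption{Single-loop IRL for given $R$ and $\gamma$.}\label{al2}
\begin{enumerate}[\bf Step 1:]
\item Take $\theta\in\mathcal R\times\mathbb R$ and $\uQ>0$ with $R>0$ and $\Gamma>0$. Put $J^0=0$ and $i=0$.
\item \textbf{(Policy correction)} With $F_i=\bar A+\bar BJ^i$, solve $H_{Y^i}^{J^i}=0$, that is,
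\[
F_i^TY^i+Y^iF_i=-N^T\uQ N+(J^i)^TS+S^TJ^i+(J^i)^T\Gamma J^i .
\]
\item \textbf{(Policy update)} Put $J^{i+1}=\Gamma^{-1}(\bar B^TY^i-S)$.
\item \textbf{(Weight construction)} Put $P^i=P_R+M^TY^iM$ and compute $K^{i+1},L^{i+1},Q^{i+1}$ from \eqref{KL} and \eqref{Qup}.
\item Increase $i$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

Every iterate has $K^{i+1}=K_T$ and $Q^{i+1}=Q(P^i)$. It is therefore an exact solution as soon as $Q^{i+1}>0$. We write $Z_i=\cL_{F_i}(I)$ when $F_i$ is Hurwitz. If $\rank B=n$, there is no variable $y$. Then $\Gamma>0$ already means $Q^1>\uQ$, the iteration is stationary, and the estimates on it below are trivial.

To learn $\theta$ as well, let $\Theta\subseteq\mathcal R\times\mathbb R$ be an affine space of allowed values, of dimension $p\ge0$. A single point is the setting of \cite{Xue}. The whole space expresses no prior knowledge.

\begin{algorithm}[H]
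\caption{IRL from arbitrary initial weights.}\label{al3}
\begin{enumerate}[\bf Step 1:]
\item Choose any $Q^0>0$ and $\theta^0\in\Theta$. Put $\Lambda=2$.
\item \textbf{(New stage)} Put $\uQ=Q^0/\Lambda$. Let $\mathcal E$ be the ball in $\Theta$ with center $\theta^0$ and radius $\Lambda$.
\item \textbf{(Trial)} Let $\theta$ be the center of $\mathcal E$. The trial fails at once unless $\|\theta-\theta^0\|\le\Lambda$, $R>0$ and $\Gamma>I/\Lambda$. Otherwise run Algorithm~\ref{al2}. After iteration $i$, return $(Q^{i+1},R,\sqrt g,P^i)$ if $Q^{i+1}>0$. If not, continue when $F_{i+1}$ is Hurwitz with $\tr Z_{i+1}\le\Lambda$, and declare failure otherwise.
\item \textbf{(Correction of $R$ and $\gamma$)} Form the affine function $h$ defined below. If $h$ is constant, or the stage has used $1+\lfloor4p(p+1)\log\Lambda\rfloor$ trials, replace $\Lambda$ by $\Lambda^2$ and go to Step 2. Otherwise replace $\mathcal E$ by the smallest ellipsoid containing $\{\theta'\in\mathcal E:h(\theta')\ge h(\theta)\}$ and go to Step 3.
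\end{enumerate}
\end{algorithm}

The function $h$ of $\theta'=(R',g')\in\Theta$ is given by the first of the following cases that applies.
\begin{enumerate}[(a)]
\item If $\|\theta-\theta^0\|>\Lambda$, let $h(\theta')=\langle\theta-\theta^0,\theta-\theta'\rangle$.
\item If $q^TRq\le0$ for a unit vector $q$, let $h(\theta')=q^TR'q$.
\item If $q^T\Gamma q\le1/\Lambda$ for a unit vector $q$, let $h(\theta')=q^T\Gamma(\theta')q-1/\Lambda$.
\item Suppose the test on $F=F_{i+1}$ failed. If $F$ is Hurwitz, let $\Sigma=\cL_{F^T}(I)/\tr Z_{i+1}$. If not, let $\Sigma=\operatorname{Re}(qq^\dagger)$ for a unit eigenvector $q$ of $F$ whose eigenvalue has nonnegative real part. In both cases
\begin{align}
\Sigma\ge0,\qquad\tr\Sigma=1,\qquad F\Sigma+\Sigma F^T\ge-I/\Lambda. \label{Sig}
\end{align}
Let $Y(\theta')$ solve $H^{J^i}_{\theta',Y}=0$. It is unique and affine in $\theta'$ because $F_i$ is Hurwitz. Put
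\begin{align}
h(\theta')=\tr\big(\Sigma H^{J^{i+1}}_{\theta',Y(\theta')}\big)-\tr Y(\theta')/\Lambda. \label{cut}
\end{align}
\end{enumerate}

\begin{remark}
An iteration within a trial needs two Lyapunov equations of order $n-\rank B$ and a stability test. Forming \eqref{cut} needs at most $p+2$ further Lyapunov equations.
\end{remark}

\section{Analysis of Algorithms \ref{al1}--\ref{al3}}

We first determine the behavior of Algorithm~\ref{al1}. We then prove convergence of Algorithms~\ref{al2} and~\ref{al3}, and discuss optimality and non-uniqueness.

\subsection{Convergence analysis of Algorithm \ref{al1}}

\begin{theorem}\label{th:rate}
Run Algorithm~\ref{al1} from any $R>0$, $\gamma>0$, $Q^0>0$, and let $t_i=\tr((K_T-K^{i+1})B)$.
i). If $t_i\ge0$ for all $i$, the iterates converge and $K^i\to K_T$. Either $K^i=K_T$ from some index on, or there are $c_1,c_2>0$ with $c_1/i\le\|K^i-K_T\|\le c_2/i$ for all $i\ge1$.
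ii). If some $t_k<0$, there is $c_3>0$ with $\|K^i\|\ge\exp(c_32^i)$ for all large $i$.
\end{theorem}
\noindent\textbf{Proof:} Let $W$ solve $A_TW+WA_T^T=-\tilde B\tilde B^T$. Controllability gives $W>0$, and
\begin{align}
a:=\tr(\tilde B^TW^{-1}\tilde B)=-2\tr A_T>0. \label{a}
\end{align}
Put $\nu_i^2=\tr(e_iWe_i^T)$. Since $t_i=\tr(e_i\tilde B)$, equation \eqref{rec} and the Cauchy--Schwarz inequality give
\begin{align}
t_{i+1}=t_i-\nu_i^2,\qquad\nu_i^2\ge t_i^2/a. \label{t}
\end{align}

\noindent\textbf{i). Convergence and rate.} By \eqref{t}, $\sum_i\nu_i^2\le t_0$. Hence $e_i\to0$, and $G^i$ converges by \eqref{rec}. So do $P^i,K^i,L^i,Q^i$. Summing \eqref{rec} and \eqref{t} from $i$ to infinity gives
\[
\|e_i\|\le C\sum_{l\ge i}\nu_l^2=Ct_i
\]
with $C$ independent of $i$. Thus $\|e_i\|$, $\nu_i$ and $t_i$ are comparable up to constant factors. If some $t_k=0$, then $e_i=0$ for $i\ge k$. Otherwise $t_i>0$ and $t_{i+1}/t_i\to1$. Then $1/t_{i+1}-1/t_i=\nu_i^2/(t_it_{i+1})$ lies between two positive constants, so $t_i$ is of exact order $1/i$.

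\noindent\textbf{ii). Divergence.} For $i\ge k$, the numbers $\phi_i=-t_i/a$ are positive and satisfy $\phi_{i+1}\ge\phi_i+\phi_i^2$. Hence $\phi_l\ge2$ for some $l$, and $\phi_i\ge2^{2^{i-l}}$ for $i\ge l$. Since $t_i$ is affine in $K^{i+1}$, the claim follows. \hfill$\Box$

The next theorem shows that the hypothesis $Q^0\le\hat Q$ does not exclude case ii).

\begin{theorem}\label{th:fail}
Let $(\hat Q,R,\gamma,\hat P)$ be a solution.

i). If $A_T$ is a multiple of the identity, Algorithm~\ref{al1} converges to this solution from every $0<Q^0\le\hat Q$.

ii). Otherwise there is a nonempty open set $\mathcal U$ of positive definite matrices with the following property. For every sufficiently large $\gamma'$, there is a solution $(\hat Q',R,\gamma',\hat P)$ with $Q^0<\hat Q'$ for all $Q^0\in\mathcal U$, and Algorithm~\ref{al1} with $(R,\gamma')$ diverges from every $Q^0\in\mathcal U$.

iii). If $m=1$, $n$ is even and
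\begin{align}
\tr(A_T)\tr(A_T^{-1})<4, \label{damp}
\end{align}
then Algorithm~\ref{al1} with $(R,\gamma)$ diverges from every $0<Q^0<\hat Q$. Moreover, if the update is changed to $G^{i+1}=G^i+\alpha_ie_i^Te_i$, no sequence $\alpha_i\ge0$ makes $K^i$ converge to $K_T$ from such a $Q^0$.
\end{theorem}
\noindent\textbf{Proof:} Put $\hat G=\hat Q+\gamma^{-2}\hat PDD^T\hat P$. By \eqref{lyap},
\begin{align}
e_i=\tilde B^TX_i,\qquad X_i=\hat P-P^i=\cL_{A_T}(\hat G-G^i). \label{eX}
\end{align}

\noindent\textbf{i). Scalar closed loop.} Let $A_T=-\mu I$. Controllability forces $\Xi=\tilde B\tilde B^T>0$. Put $\Delta_i=\Xi^{1/2}(\hat G-G^i)\Xi^{1/2}/(4\mu^2)$. Then \eqref{rec} and \eqref{eX} give $\Delta_{i+1}=\Delta_i-\Delta_i^2$. By \eqref{lyap}, $\hat G=2\mu\hat P-\hat P\Xi\hat P\le\mu^2\Xi^{-1}$, so $0\le\Delta_0\le I/4$. Hence $\Delta_i\to0$, $P^i\to\hat P$ and $Q^i\to\hat Q$.

\noindent\textbf{ii). All other closed loops.} Suppose a run does not diverge. By Theorem~\ref{th:rate}, $G^i$ increases to a limit $G^*$, and $X=\lim X_i$ satisfies $X\tilde B=0$. Therefore $\tilde B^T(\hat G-G^*)\tilde B=-\tilde B^T(A_T^TX+XA_T)\tilde B=0$. As $G^1\le G^*$, the run must satisfy
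\begin{align}
\tilde B^T(\hat G-Q^0-e_0^Te_0)\tilde B\ge0. \label{nec}
\end{align}
We violate \eqref{nec} with $Q^0=\hat G-qq^T$, where $q\ne0$ is short enough that $Q^0>0$. Here $X_0=\cL_{A_T}(qq^T)$.

If $\rank B<n$, take $B^Tq=0$. The left side of \eqref{nec} is then $-(\tilde B^TX_0\tilde B)^2$. It is nonzero, because controllability prevents $q^Te^{A_Tt}\tilde B$ from vanishing identically.

If $\rank B=n$, take a $q$ that is not an eigenvector of $A_T^T$. The range of $X_0$ contains $q$ and $A_T^Tq$, so $\rank e_0\ge2$. Some $x\perp q$ thus has $e_0x\ne0$, and $x^T(qq^T-e_0^Te_0)x<0$. Since $\tilde B$ is onto, \eqref{nec} fails.

Failure of \eqref{nec} is an open condition on $Q^0$. For small $\varepsilon>0$, it therefore persists on a small open ball $\mathcal U$ about $\hat G-qq^T-2\varepsilon I$, on which $0<Q^0<\hat G-\varepsilon I$. For $\gamma'\ge\gamma$, the matrix $\hat Q'=\hat G-(\gamma')^{-2}\hat PDD^T\hat P$ gives a solution, and $\hat Q'>\hat G-\varepsilon I$ for large $\gamma'$. The sequence $K^i$ does not depend on $\gamma'$, which proves the claim.

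\noindent\textbf{iii). Failure from every initial weight.} Put $B_0=-A_T^{-1}\tilde B$. Then $A_T^{-1}W+WA_T^{-T}=-B_0B_0^T$, so
\[
b:=B_0^TW^{-1}B_0=-2\tr A_T^{-1}.
\]
Taking determinants in $A_T+\tilde B\tilde B^TW^{-1}=-WA_T^TW^{-1}$ gives $1-\tilde B^TW^{-1}B_0=(-1)^n=1$. Thus $W^{-1/2}\tilde B$ and $W^{-1/2}B_0$ are orthogonal, with squared lengths $a$ and $b$. Let $s_i=e_iB_0$. Bessel's inequality for $W^{1/2}e_i^T$ gives $\nu_i^2\ge t_i^2/a+s_i^2/b$. Minimizing over $t_i$, we get
\begin{align}
\nu_i^2-\tfrac12t_is_i\ge\eta s_i^2,\qquad\eta=\frac1b-\frac a{16}, \label{bessel}
\end{align}
and $\eta>0$ by \eqref{damp}.

Multiplying $A_T^TX_i+X_iA_T=-(\hat G-G^i)$ by $B_0^T$ and $B_0$ gives $s_i=\frac12B_0^T(\hat G-G^i)B_0$. Hence $s_0>0$ and
\[
s_{i+1}=s_i-\tfrac12\alpha_is_i^2,\qquad t_{i+1}=t_i-\alpha_i\nu_i^2.
\]
Suppose $e_i\to0$. Both sequences then decrease to zero, so both are nonnegative. If $s_i>0$, \eqref{bessel} gives
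\[
t_{i+1}\le\frac{t_i}{s_i}s_{i+1}-2\eta(s_i-s_{i+1}).
\]
This forces $s_{i+1}>0$, since otherwise $t_{i+1}<0$. Dividing by $s_{i+1}$ and using $\log\lambda\le\lambda-1$ yields
\[
\frac{t_{i+1}}{s_{i+1}}\le\frac{t_i}{s_i}-2\eta\log\frac{s_i}{s_{i+1}}.
\]
Summation gives $2\eta\log(s_0/s_i)\le t_0/s_0$ for all $i$, contradicting $s_i\to0$. For $\alpha_i=1$, divergence follows from Theorem~\ref{th:rate}. \hfill$\Box$

\begin{remark}
For $n=2$, condition \eqref{damp} says exactly that the expert's closed-loop poles are not real. The condition occurs in every even dimension. Take a controllable pair with $A$ skew-symmetric and nonsingular, and let $D=B$, $R_T=1$, $\gamma_T=2$, $Q_T=\varepsilon I$. The trace of \eqref{gare} gives $\|K_T\|^2=4n\varepsilon/3$, so both traces in \eqref{damp} tend to zero with $\varepsilon$.
\end{remark}

\begin{remark}
The boundedness argument in \cite{Xue} deduces an inequality between weights from $P^i\le\hat P$. That step fails because $\cL_F^{-1}$ does not preserve order. Theorem~\ref{th:fail} with $D=0$ also contradicts \cite[Theorem~3.2]{SJ} in its special case of zero diffusion.
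\end{remark}

\subsection{Convergence analysis of Algorithms \ref{al2} and \ref{al3}}

Algorithm~\ref{al3} runs Algorithm~\ref{al2} at values of $\theta$ that may be incompatible. The two lemmas below therefore do not assume that a solution exists. Put
\[
E_i=(J^{i+1}-J^i)^T\Gamma(J^{i+1}-J^i).
\]

\begin{lemma}\label{le:id}
Suppose $F_0,\dots,F_k$ in Algorithm~\ref{al2} are Hurwitz. Then $Y^0>0$ and, for $0\le i\le k$,
\begin{align}
H_{Y^i}(y,w)&=\|w-J^{i+1}y\|_\Gamma^2-y^TE_iy,\label{id1}\\
Q^{i+1}&\ge\uQ-M^TE_iM.\label{id2}
\end{align}
For $1\le i\le k$,
\begin{align}
Y^i-Y^{i-1}&=\cL_{F_i}(E_{i-1})\ge0,\label{id3}\\
E_i&=(Y^i-Y^{i-1})\bar B\Gamma^{-1}\bar B^T(Y^i-Y^{i-1}).\label{id4}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} We have $Y^0=\cL_{\bar A}(N^T\uQ N)>0$. As a function of $w$, the form $H_{Y^i}$ has quadratic part $\Gamma$, is minimal at $J^{i+1}y$, and vanishes at $J^iy$. This is \eqref{id1}. Taking $d=g^{-1}D^TP^ix$ in \eqref{HQ} gives \eqref{id2}. By \eqref{id1}, $H_{Y^{i-1}}^{J^i}=-E_{i-1}$, so \eqref{comp} gives \eqref{id3}. Step 3 gives \eqref{id4}. \hfill$\Box$

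The second lemma views Newton's method in the frequency domain, as in spectral factorization \cite{Wilson}, and uses Bode's sensitivity integral.

\begin{lemma}\label{le:dec}
Suppose $k\ge2$ and $F_1,\dots,F_k$ are Hurwitz. Let $\beta\ge2$ bound $n$ and the norms of $\bar A,\bar B,S,\Gamma,\Gamma^{-1},\uQ,Z_1,\dots,Z_k$. Then
\[
\|E_{k-1}\|\le\beta^{16}\exp\Big(-\frac{k-2}{30\log\beta}\Big).
\]
\end{lemma}
\noindent\textbf{Proof:} Completing the square in Step 2 gives $Y^i\le\cL_{F_i}(N^T\uQ N+S^T\Gamma^{-1}S)$. With Lemma~\ref{le:id}, this yields $0<Y^i\le\beta^5I$ and then $\|J^i\|\le\beta^8$ for $i\le k$. The numbers $\tau_i=-\tr F_i$ are positive, and $\tau_1\le\beta^{11}$. If $(j\omega I-F_k)y=f$, the equation for $Z_k$ gives $\|y\|^2=2\operatorname{Re}(y^\dagger Z_kf)$. Hence $\|(j\omega I-F_k)^{-1}\|\le2\beta$.

Fix $1\le i<k$ and $\omega\in\mathbb R$, and put
\[
\Phi=(j\omega I-F_i)^{-1}\bar B\Gamma^{-1/2},\qquad\Omega=\Phi^\dagger E_{i-1}\Phi\ge0,\qquad U=I+\Gamma^{1/2}(J^i-J^k)\Phi.
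\]
The inverse of $U$ is obtained by exchanging $i$ and $k$. Therefore
\begin{align}
\|U^{-1}\|\le1+4\beta^{11}\le\beta^{14},\qquad\det U=\frac{\det(j\omega I-F_k)}{\det(j\omega I-F_i)}. \label{U}
\end{align}
For a complex vector $f$, let $y=\Phi f$ and $w=J^iy+\Gamma^{-1/2}f$. Then $\bar Ay+\bar Bw=j\omega y$, so the Hermitian extension of \eqref{Hred} at $(y,w)$ does not depend on $Y$. Evaluating it by \eqref{id1} at $Y^{i-1}$ and at $Y^{k-1}$ gives
\[
\|f\|^2-f^\dagger\Omega f=\|Uf\|^2-y^\dagger E_{k-1}y.
\]
Thus $U^\dagger U\ge I-\Omega$.

Put $\ell=30\log\beta$. For $\beta^{-28}\le\lambda\le1$,
\[
\log\tfrac1\lambda=\lambda\log\tfrac1\lambda+(1-\lambda)\log\tfrac1\lambda\le(1+28\log\beta)(1-\lambda)\le\ell(1-\lambda).
\]
List the eigenvalues $\lambda_l$ of $U^\dagger U$ in increasing order and the eigenvalues $\mu_l\ge0$ of $\Omega$ in decreasing order. Then $\lambda_l\ge\max\{\beta^{-28},1-\mu_l\}$. So $-\log\lambda_l\le\ell\mu_l$, trivially when $\lambda_l>1$, and
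\begin{align}
-\log|\det U|^2\le\ell\tr\Omega. \label{pt}
\end{align}

We integrate \eqref{pt} with respect to $d\omega/2\pi$. For $\operatorname{Re}\lambda<0$, the symmetric improper integral of $\log(|j\omega-\lambda|^2/\omega^2)$ over $\mathbb R$ equals $-2\pi\operatorname{Re}\lambda$. By \eqref{U}, the left side of \eqref{pt} thus integrates to $\tau_i-\tau_k$. By Parseval's identity, \eqref{id3} and Step 3, $\tr\Omega$ integrates to
\begin{align}
\tr\big(\bar B\Gamma^{-1}\bar B^T(Y^i-Y^{i-1})\big)=\tau_i-\tau_{i+1}. \label{tau}
\end{align}
Hence $\tau_{i+1}-\tau_k\le(1-1/\ell)(\tau_i-\tau_k)$ for $1\le i<k$, and $\tau_{k-1}-\tau_k\le\beta^{11}e^{-(k-2)/\ell}$. Finally, \eqref{id4} and \eqref{tau} give $\|E_{k-1}\|\le(\tau_{k-1}-\tau_k)\|Y^{k-1}-Y^{k-2}\|$, and the last factor is at most $\beta^5$. \hfill$\Box$

To state the bounds, fix a solution $(\hat Q,\hat R,\hat\gamma,\hat P)$, and put $\hat\theta=(\hat R,\hat\gamma^2)$ and $\hat Y=N^T\hat PN$. Let $\kappa\ge16$ bound $n+m+z$, $\hat\gamma^2$, $\hat\gamma^{-2}$ and the norms of
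\[
A,\ B^+,\ D,\ K_T,\ [N\ N_B]^{-1},\ Q^0,\ (Q^0)^{-1},\ \hat Q^{-1},\ \hat P,\ \hat R,\ \hat R^{-1},
\]
and also $\|\theta^0\|$ in the case of Algorithm~\ref{al3}. Neither algorithm uses $\kappa$. If $\uQ\le\hat Q/2$, then \eqref{HQ} gives
\begin{align}
H_{\hat\theta,\hat Y}(y,w)\ge\frac{\|x\|^2}{2\kappa}+\frac{\|d-\hat\gamma^{-2}D^T\hat Px\|^2}{\kappa}\ge c\,(\|y\|^2+\|w\|^2), \label{margin}
\end{align}
where $c>0$ depends only on $\kappa$ and $1/c\le\kappa^{O(1)}$.

\begin{theorem}\label{th:fixed}
Let $0<Q^0\le\hat Q$, and run Algorithm~\ref{al2} with $\theta=\hat\theta$ and $\uQ=Q^0/2$.
i). All iterates are well defined, and $0<P^0\le P^1\le\dots\le\hat P$.
ii). $Q^i,P^i,K^i,L^i$ converge to $Q^*,P^*,K_T,\hat\gamma^{-2}D^TP^*$, where $(Q^*,\hat R,\hat\gamma,P^*)$ is a solution with $Q^*\ge\uQ$.
iii). There is $i_0=O(\log^2\kappa)$ such that, for every $i\ge i_0$, $(Q^{i+1},\hat R,\hat\gamma,P^i)$ is an exact solution and
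\[
\|P^i-P^*\|+\|Q^{i+1}-Q^*\|\le2^{-2^{\,i-i_0}}.
\]
\end{theorem}
\noindent\textbf{Proof: i). Monotonicity.} Taking $y=0$ in \eqref{margin} gives $\Gamma\ge cI$. The matrix $F_0=\bar A$ is Hurwitz. If $F_0,\dots,F_i$ are Hurwitz, then \eqref{comp}, \eqref{id1} and \eqref{margin} give
\begin{align}
&\hat Y-Y^i=\cL_{F_i}\big(H_{\hat Y}^{J^i}\big)\ge cZ_i>0,\label{up}\\
&F_{i+1}^T(\hat Y-Y^i)+(\hat Y-Y^i)F_{i+1}=-E_i-H_{\hat Y}^{J^{i+1}}<0.\nonumber
\end{align}
So $F_{i+1}$ is Hurwitz. By induction and \eqref{id3}, $0<Y^0\le Y^1\le\dots\le\hat Y$. In the coordinates $(y,v)$, $P^i$ is block diagonal with blocks $Y^i$ and $N_B^T\hat PN_B>0$. This proves i).

\noindent\textbf{ii). The limit.} The sequence $Y^i$ converges, hence so do $P^i,L^i,Q^i$. By \eqref{id4}, $E_i\to0$, and \eqref{id2} gives $Q^*\ge\uQ$. The equations in Definition~\ref{def} hold at each iterate and pass to the limit.

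\noindent\textbf{iii). The rate.} By \eqref{up}, $Z_i\le\hat Y/c$. Thus Lemma~\ref{le:dec} applies for all $k$ with one $\beta\le\kappa^{O(1)}$. Let $\varepsilon=\kappa^{-C}$, with an absolute constant $C$ chosen below. The lemma gives $i_0=O(\log^2\kappa)$ with $\beta^5\|E_{i_0}\|\le\varepsilon/2$. By \eqref{id3} and \eqref{id4},
\[
\|Y^{i+1}-Y^i\|\le\beta\|E_i\|,\qquad\|E_{i+1}\|\le\beta^5\|E_i\|^2.
\]
For $i\ge i_0$, both $\|E_i\|$ and the distance from $Y^i$ to its limit are therefore at most $\varepsilon2^{-2^{i-i_0}}$. On the set $0\le Y\le\hat Y$, the map $Y\mapsto(P,Q(P))$ has Lipschitz constant $\kappa^{O(1)}$. For large $C$ we obtain the stated estimate, and \eqref{id2} gives $Q^{i+1}>0$. \hfill$\Box$

We now drop the condition on $Q^0$ and the need to know a compatible pair.

\begin{theorem}\label{th:main}
Suppose $\hat\theta\in\Theta$. From every $Q^0>0$ and $\theta^0\in\Theta$, Algorithm~\ref{al3} returns an exact solution with $(R,\gamma^2)\in\Theta$ after a total of
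\[
O\big((p^2\log\kappa+\log\log\kappa)\log^2\kappa\big)
\]
iterations of Algorithm~\ref{al2}. In particular:

i). For prescribed $(R,\gamma)$, it finds a solution whenever one exists, in $O(\log^2\kappa\,\log\log\kappa)$ iterations.

ii). For $\Theta=\mathcal R\times\mathbb R$, it finds a solution under Assumption~\ref{as1} alone, in $O(m^4\log^3\kappa)$ iterations.
\end{theorem}
\noindent\textbf{Proof:} A returned tuple has $Q>0$, $R>0$ and $g>0$, so it is a solution.

\noindent\textbf{Every trial is short.} Consider a trial that does not fail at once. Then $\|\theta\|\le\kappa+\Lambda$ and $\|\Gamma^{-1}\|\le\Lambda$. If the trial continues beyond iteration $k-1$, then $F_1,\dots,F_k$ are Hurwitz with $\|Z_i\|\le\Lambda$. So Lemma~\ref{le:dec} applies with $\beta\le(\kappa\Lambda)^{O(1)}$. On the other hand, $Q^k$ is not positive definite, and \eqref{id2} gives $\|E_{k-1}\|\ge1/(\kappa^3\Lambda)$. Hence $k=O(\log^2(\kappa\Lambda))$, whether or not $\theta$ is compatible.

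\noindent\textbf{No cut removes a point near $\hat\theta$.} Let $\mathcal B$ be the ball in $\Theta$ with center $\hat\theta$ and radius $1/\Lambda$. The form $H_{\theta',\hat Y}-H_{\hat\theta,\hat Y}$ is linear in $\theta'-\hat\theta$, with norm at most $\kappa^{O(1)}\|\theta'-\hat\theta\|$. By \eqref{margin}, there is an absolute constant $C$ such that $\Lambda\ge\kappa^C$ implies the following:
\begin{itemize}
\item $\uQ\le\hat Q/2$, and $\mathcal B$ lies in the initial ball of the stage;
\item $R'>0$ and $H_{\theta',\hat Y}(y,w)\ge\frac c2(\|y\|^2+\|w\|^2)$ for all $\theta'\in\mathcal B$;
\item $(1+\tr\hat Y)/\Lambda<c/2$.
\end{itemize}
We claim that every failed trial of such a stage has
\begin{align}
h(\theta)\le0<h(\theta')\qquad\text{for all }\theta'\in\mathcal B. \label{sep}
\end{align}
In case (a), $h(\theta)=0$ and $h(\theta')\ge\|\theta-\theta^0\|(\|\theta-\theta^0\|-\Lambda)>0$. Cases (b) and (c) follow from $R'>0$ and $\Gamma(\theta')\ge\frac c2I$.

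In case (d), Lemma~\ref{le:id} gives $h(\theta)=-\tr(\Sigma E_i)-\tr Y^i/\Lambda\le0$. For $\theta'\in\mathcal B$, put $X=\hat Y-Y(\theta')$. Applying \eqref{comp} at $J^i$ and at $J^{i+1}$ gives
\[
X=\cL_{F_i}\big(H^{J^i}_{\theta',\hat Y}\big)\ge0,\qquad
H^{J^{i+1}}_{\theta',Y(\theta')}=H^{J^{i+1}}_{\theta',\hat Y}+F_{i+1}^TX+XF_{i+1}.
\]
With \eqref{Sig}, we obtain
\[
h(\theta')\ge\frac c2-\frac{\tr X}\Lambda-\frac{\tr Y(\theta')}\Lambda=\frac c2-\frac{\tr\hat Y}\Lambda>0.
\]
This proves \eqref{sep}.

\noindent\textbf{A stage with $\Lambda\ge\kappa^C$ succeeds.} By \eqref{sep}, $h$ is never constant. For $p=0$ this means that the trial cannot fail. For $p\ge1$, every cut retains $\mathcal B$. The smallest ellipsoid containing half of a $p$-dimensional ellipsoid has at most $e^{-1/(2p+2)}$ times its volume \cite[Sec.~3.1]{GLS}. If all trials of the stage failed, their cuts, more than $4p(p+1)\log\Lambda$ in number, would enclose $\mathcal B$ in an ellipsoid with less than $\Lambda^{-2p}$ times the initial volume. But $\mathcal B$ has exactly $\Lambda^{-2p}$ times that volume.

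\noindent\textbf{Counting.} Since $\Lambda$ is squared between stages, the last stage has $\Lambda\le\kappa^{2C}$. There are $O(\log\log\kappa)$ stages, and their values of $\log\Lambda$ sum to $O(\log\kappa)$. This gives $O(p^2\log\kappa+\log\log\kappa)$ trials of $O(\log^2\kappa)$ iterations each. Part i) is the case $p=0$. For part ii), take the expert's own solution and note that $p\le m(m+1)/2+1$. \hfill$\Box$

\subsection{Stability and optimality analysis}

Every gain produced by Algorithms~\ref{al2} and~\ref{al3} equals $K_T$, so it stabilizes the learner when $d=0$. A Nash equilibrium of \eqref{cost} also calls for stability under the worst disturbance. Definition~\ref{def} does not require this, but a final adjustment provides it.

\begin{theorem}\label{th:nash}
Let $(Q,R,\gamma,P)$ be a solution. Put
\[
\gamma'=\sqrt2\,\gamma,\qquad Q'=Q+\frac1{2\gamma^2}PDD^TP,\qquad L'=(\gamma')^{-2}D^TP.
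\]
Then $(Q',R,\gamma',P)$ is a solution and $A_T+DL'$ is Hurwitz. For the weights $Q',R,\gamma'$, the feedback laws $u^*=-K_Tx$ and $d^*=L'x$ satisfy
\begin{align}
V(x_0,u^*,d)\le V(x_0,u^*,d^*)=x_0^TPx_0\le V(x_0,u,d^*) \label{nash}
\end{align}
for all deviations under which $x,u,d$ are square integrable.
\end{theorem}
\noindent\textbf{Proof:} The sum $Q+\gamma^{-2}PDD^TP$ is unchanged, so \eqref{gare} still holds. By \eqref{lyap},
\[
(A_T+DL')^TP+P(A_T+DL')=-Q-K_T^TRK_T<0,
\]
so $A_T+DL'$ is Hurwitz. Along square integrable trajectories $x(t)\to0$, and completing squares gives
\[
V=x_0^TPx_0+\int_0^\infty\big(\|u+K_Tx\|_R^2-(\gamma')^2\|d-L'x\|^2\big)dt.
\]
This implies \eqref{nash}. \hfill$\Box$

\begin{remark}
Theorems~\ref{th:main} and~\ref{th:nash} recover a game with a Nash equilibrium under Assumption~\ref{as1} alone. If $\gamma$ may not be changed, we obtain the algebraic conclusions asserted in \cite[Theorem~2]{Xue}. In that case we do not claim that $A_T+\gamma^{-2}DD^TP$ is Hurwitz.
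\end{remark}

\subsection{Non-uniqueness of solution}

When $\rank B<n$, a compatible pair has infinitely many solutions, since $Q(P)>0$ is an open condition on $Y$. Algorithm~\ref{al2} selects an extremal one.

\begin{theorem}
In Theorem~\ref{th:fixed}, $P^*\le P$ for every solution $(Q,\hat R,\hat\gamma,P)$ with $Q\ge\uQ$.
\end{theorem}
\noindent\textbf{Proof:} Let $Y=N^TPN$. By \eqref{HQ}, $H_Y\ge0$. Hence $Y-Y^i=\cL_{F_i}(H_Y^{J^i})\ge0$ by \eqref{comp}. Let $i\to\infty$ and use \eqref{param}. \hfill$\Box$

\section{Data-Driven Off-Policy IRL Algorithm}\label{sec:data}

We use the integral technique of \cite{JJ} and the expert data of \cite{Xue}. These consist of $x_T,u_T,d_T$ on consecutive intervals $[T_{l-1},T_l]$, where $u_T=-K_Tx_T+\xi$ and $\xi$ is a known probing signal. For symmetric $P$, consider the linear equations
\begin{align}
x_T^TPx_T\Big|_{T_{l-1}}^{T_l}=\int_{T_{l-1}}^{T_l}\big(x_T^T\Pi_1x_T+2u_T^T\Pi_2x_T+2d_T^T\Pi_3x_T\big)dt, \label{data}
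\end{align}
one for each interval, in the unknowns $\Pi_1=\Pi_1^T$, $\Pi_2$, $\Pi_3$. Their coefficient matrix $\Psi$ does not depend on $P$. The rank condition imposed on the expert data in \cite{Xue} is
\begin{align}
\rank\Psi=\frac{n(n+1)}2+nm+nz. \label{rank}
\end{align}

\begin{theorem}
Under \eqref{rank}, Algorithms~\ref{al2} and~\ref{al3} can be executed from this single batch of expert data, with the same iterates. No learner data are needed.
\end{theorem}
\noindent\textbf{Proof:} Differentiating $x_T^TPx_T$ shows that $(\Pi_1,\Pi_2,\Pi_3)=(A^TP+PA,B^TP,D^TP)$ solves \eqref{data}. By \eqref{rank} it is the only solution, so least squares returns it.

The matrix $\int x_Tx_T^Tdt$ over the whole batch is nonsingular. Otherwise $q^Tx_T\equiv0$ for some $q\ne0$, and $(qq^T,0,0)$ would lie in $\ker\Psi$. Thus $K_T$ is determined by $\int(\xi-u_T)x_T^Tdt=K_T\int x_Tx_T^Tdt$. Together with $\Pi_2$ at $P=I$, this gives $N,N_B,M,\mathcal R$ and $P_R$.

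The form \eqref{H} depends on $A$ and $D$ only through $\Pi_1$ and $\Pi_3$, so it is known for all $(\theta,Y)$. By \eqref{Hred}, its value at $Y=0$ gives $S$ and $\Gamma$. Its dependence on $Y$ gives $\bar A$ and $\bar B$, because for $y\ne0$ the vector $Yy$ is arbitrary. Finally, \eqref{KL} and \eqref{Qup} use only $\Pi_1,\Pi_2,\Pi_3$. \hfill$\Box$

\begin{remark}
The same argument shows that \eqref{rank} determines $A,B,D$. Here, as in \cite{Xue}, no model has to be supplied, but the data are rich enough to identify one.
\end{remark}

\section{Example}

We compare Algorithms~\ref{al1} and~\ref{al2} on a double integrator, where the computation can be done by hand. Let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=D=\begin{bmatrix}0\\1\end{bmatrix},\quad Q_T=\begin{bmatrix}75/4&0\\0&2\end{bmatrix},\quad R_T=1,\quad\gamma_T=2.
\]
The stabilizing solution of \eqref{gare} is $P_T=\left[\begin{smallmatrix}15&5\\5&4\end{smallmatrix}\right]$, and $K_T=[5\ \ 4]$. Give the learner the true values $R=1$, $\gamma=2$, and let $Q^0=I<Q_T$.

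The hypotheses of \cite[Theorem~2]{Xue} hold. However, $\tr(A_T)\tr(A_T^{-1})=16/5<4$. By Theorems~\ref{th:rate} and~\ref{th:fail}, Algorithm~\ref{al1} diverges doubly exponentially.

Algorithm~\ref{al2} with $\uQ=I/2$ has the iterates
\[
P^i=\begin{bmatrix}15-\sigma_i&5\\5&4\end{bmatrix},\qquad Q^{i+1}=\begin{bmatrix}75/4&\sigma_i\\\sigma_i&2\end{bmatrix}.
\]
The first correction makes \eqref{HQ} vanish at $x=[4\ \ {-5}]^T$, $d=0$, which gives $\sigma_0=659/80$. Later corrections make it vanish at $x=[1\ \ {-2\sigma_i/3}]^T$, $d=K_Tx/4$, which gives
\[
\sigma_{i+1}=\frac12\Big(\sigma_i+\frac{219}{8\sigma_i}\Big).
\]
To four decimals the values are $8.2375$, $5.7804$, $5.2581$, $5.2322$, with limit $\sqrt{219/8}\approx5.2321$. Since $Q^{i+1}>0$ exactly when $\sigma_i^2<75/2$, every iterate from the second on is an exact solution. Here $A_T+DL^{i+1}=A-\frac34BK_T$ is Hurwitz, so \eqref{nash} holds without changing $\gamma$.

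\section{Conclusion}

The condition $Q^0\le\hat Q$ guarantees convergence of the IRL iteration of \cite{Xue} at all compatible attenuation levels only for a scalar closed-loop matrix. When that iteration converges without terminating, its rate is exactly $1/i$. Imposing the gain equation and iterating on the remaining block of the value matrix gives quadratic convergence under the same condition. With restarts, the method recovers an exact solution from any initial weights, using one batch of expert data. We leave open the effect of measurement noise and the recovery of a stabilizing GARE solution at a prescribed attenuation level.

\end{document}
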